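# Equilibrium Selection by Ignorance in Normal-Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In the distance-based model of Acar and Meir, an agent knows the strategies of the others only up to a radius $r$. We ask how large $r$ must be before the freedom it leaves can be used to make equilibrium unique. Call a profile *selectable* if, for every $\varepsilon>0$, it is the only fixed point of a continuous revision rule that never picks a strategy locally dominated by a margin of $\varepsilon$. For metrics induced by norms, we prove that every finite game has a selectable profile once $r$ reaches half the diameter. For the Euclidean and total variation metrics this is sharp, for any number of agents and actions. The selectable profiles form one connected component of the profiles at which no strategy is strictly locally dominated, and they include a trembling-hand perfect equilibrium. Taking the least radius that permits selection extends risk dominance to all finite games. Rules may consult the agent's own current strategy, and we give cases in which this is unnecessary.

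## Introduction

Acar and Meir (2020) model an agent who regards as possible every profile within distance $r$ of the true one. She may respond by maximin, by minimax regret, or by some other rationale, and each rationale has its own equilibria. What the rationales share is that they avoid strategies that are worse than a fixed alternative throughout the ball.

More ignorance permits more behavior, so it seems only to aggravate the multiplicity of equilibria. Yet it also permits behavior that destroys equilibria, since an agent can leave a strict Nash equilibrium when some profile in her ball justifies doing so. This suggests a question. *How much ignorance guarantees that the agents can behave so that exactly one equilibrium remains, and which equilibrium can it be?*

There is a trivial bound. If all the balls of an agent have a common point, she can respond to that point and disregard what she observes. With $m$ actions per agent and the total variation metric, this takes $r\ge 1-1/m$, which is almost complete ignorance. We show that, up to an arbitrarily small payoff tolerance, the true threshold is $1/2$, whatever the size of the game.

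The constant $1/2$ has a history in equilibrium selection. In two-player games, risk dominance (Harsanyi and Selten 1988) led to $\frac12$-dominance (Morris, Rob, and Shin 1995). A strictly $\frac12$-dominant equilibrium is unique, but it need not exist. The closest result to ours is due to Tercieux (2006): a two-player game has a unique minimal $\frac12$-best response set. That is a product of sets of actions, possibly the whole game, and it says nothing about the multiplicity of equilibria inside it. Our selectable set lies within Tercieux's, and each of its points can be made the only equilibrium.

A second related line uses the fixed point index. O'Neill (1953) showed that the index determines which fixed points can be removed by perturbing a map. Govindan, Laraki, and Pahl (2020; 2023) carry this over to games by adding strategies and perturbing payoffs. Our Lemma 3 and Proposition 4 adapt their method. That method cannot remove a component of nonzero index, and a game can have many such components. The new fact here is that at half the diameter *only one is left*. Its proof transfers the coupling of Markov chains (see Lindvall 1992) to fixed points. Finally, Lanzetti et al. (2025) study the existence and computation of equilibria under the maximin rationale.

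**Contribution and paper structure.** After the preliminaries, we define selectable profiles and show that they form either the empty set or one connected component (Theorem 5). We then prove the main result: for metrics induced by norms, the set is nonempty whenever all agents but one have ignorance at least half the diameter (Theorem 6). Matching counterexamples follow (Theorem 8). We next relate the set to trembling-hand perfection and to the equilibria of Acar and Meir. We then treat rules that do not consult the agent's own strategy, for two agents and for three or more agents with the same number $m\ge3$ of actions. Examples, including the link to risk dominance, and open questions end the paper.

## Preliminaries and Notation

A game $\mathcal G=(N,A,u)$ has $n\ge2$ agents, with finite action sets $A_i$ of size at least two. We write $\Pi_i$ for the mixed strategies of agent $i$, and put $\Pi=\prod_i\Pi_i$ and $\Pi_{-i}=\prod_{j\ne i}\Pi_j$. Openness and boundaries are relative to these sets.

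Each $\Pi_{-i}$ carries a metric $d$ **induced by a norm**, and $\Delta_i$ denotes its diameter. For the Euclidean metric, $\Delta_i=\sqrt{2(n-1)}$. For the *total variation* metric $\max_{j\ne i}\frac12\|\pi_j-\pi'_j\|_1$, we have $\Delta_i=1$.

### Local dominance

Given an ignorance vector $\mathbf r=(r_1,\dots,r_n)\ge0$, the *belief set* of agent $i$ at $\pi$ is
$$\mathcal B_i(\pi)=\{\rho\in\Pi_{-i}: d(\rho,\pi_{-i})\le r_i\}.$$
A strategy *strictly locally dominates* another if it earns strictly more against every $\rho\in\mathcal B_i(\pi)$. We use three notions of Acar and Meir. In a $W_{\mathbf r}$-equilibrium, each agent maximizes her worst payoff over her belief set. In a $WR_{\mathbf r}$-equilibrium, she minimizes her worst regret. In an $SD_{\mathbf r}$-equilibrium, she plays an action that strictly locally dominates all others.

Let $K_i(\pi)\subset\mathbb R^{A_i}$ be the convex hull of the payoff vectors $u_i(\cdot,\rho)$ with $\rho\in\mathcal B_i(\pi)$. For $\sigma\in\Pi_i$ and $v\in\mathbb R^{A_i}$, put $\operatorname{reg}(\sigma,v)=\max_a v(a)-\sigma\cdot v$. The *margin* by which $\sigma$ is locally dominated is
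$$\mu_i(\sigma,\pi)=\max_{\sigma'\in\Pi_i}\ \min_{\rho\in\mathcal B_i(\pi)}\big(u_i(\sigma',\rho)-u_i(\sigma,\rho)\big)=\min_{v\in K_i(\pi)}\operatorname{reg}(\sigma,v),$$
where the second equality is the minimax theorem. These objects depend on $\pi$ only through $\pi_{-i}$.

A point of one ball can be brought into a nearby ball by moving it slightly toward the new center. Hence $\mathcal B_i$ and $K_i$ are continuous in Hausdorff distance, and $\mu_i$ is continuous in $(\sigma,\pi,r_i)$. Put $\mu(\pi)=\max_i\mu_i(\pi_i,\pi)$ and
$$E_{\mathbf r}=\{\pi:\mu(\pi)=0\},\qquad E^\varepsilon=\{\pi:\mu(\pi)<\varepsilon\}.$$
Thus $E_{\mathbf r}$ consists of the profiles at which no agent's strategy is strictly locally dominated. It contains all the kinds of equilibrium defined by Acar and Meir.

Given $\varepsilon>0$, let $s_i(v)\in\Pi_i$ be the logit response, with $s_i(v)(a)$ proportional to $e^{v(a)/\tau}$. Its regret against $v$ is at most $\tau\log|A_i|$, and we fix $\tau>0$ so that this is at most $\varepsilon/2$. Writing $\ell_i(\rho)=s_i(u_i(\cdot,\rho))$, we have
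$$\mu_i(\ell_i(\rho),\pi)\le\varepsilon/2\quad\text{for all }\rho\in\mathcal B_i(\pi).\tag{1}$$

### The fixed point index

Let $f$ be a continuous self-map of a convex polytope $P$, and let $O\subseteq P$ be open, with no fixed point on its boundary. The integer $\operatorname{ind}(f,O)$ has the following standard properties (McLennan 2018).

- It is zero if $O$ contains no fixed point, and $\operatorname{ind}(f,P)=1$.
- It is additive over disjoint open subsets of $O$ that cover the fixed points in $O$.
- It is invariant under homotopies with no fixed point on the boundary of $O$.
- It is multiplicative: $\operatorname{ind}(f\times f',O\times O')=\operatorname{ind}(f,O)\operatorname{ind}(f',O')$.

For a ball in the interior of $P$, the index is the degree of $\mathrm{id}-f$ on the bounding sphere. By Hopf's theorem, a nowhere zero vector field of degree zero on that sphere extends over the ball without zeros (Hirsch 1976).

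## Selectable Profiles

### Revision rules

As in local-dominance dynamics (Meir, Lev, and Rosenschein 2014), an agent revises her strategy in view of her belief set and of what she currently plays.

**Definition 1.** An *$\varepsilon$-rule* is a continuous map $f:\Pi\to\Pi$ with $\mu_i(f_i(\pi),\pi)<\varepsilon$ for all $i$ and $\pi$. Its *equilibria* are its fixed points. The rule is *memoryless* if each $f_i$ depends only on $\pi_{-i}$.

**Definition 2.** A profile is *selectable* if, for every $\varepsilon>0$, it is the only equilibrium of some $\varepsilon$-rule. The set of selectable profiles is denoted by $S_{\mathbf r}$.

By (1), $\ell(\pi)=(\ell_i(\pi_{-i}))_{i\in N}$ is an $\varepsilon$-rule. The next lemma says that behavior with a small margin is justified by a continuous choice of beliefs.

**Lemma 1.** *Let $\phi:\Pi\to\Pi_i$ be continuous, with $\mu_i(\phi(\pi),\pi)<\varepsilon$ on a compact set $Q$. There is a continuous $v$ such that $v(\pi)\in K_i(\pi)$ on $\Pi$ and $\operatorname{reg}(\phi(\pi),v(\pi))<\varepsilon$ on $Q$. For $\pi\in Q$, every mixture of $\phi(\pi)$ and $s_i(v(\pi))$ has margin below $\varepsilon$. If $\phi$ depends only on $\pi_{-i}$, so does $v$.*

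*Proof.* Let $v(\pi)$ minimize $\operatorname{reg}(\phi(\pi),v)+\eta\|v\|_2^2$ over $K_i(\pi)$. The minimizer is unique by strict convexity, so it is continuous by the maximum theorem. By compactness, the regret bound holds on $Q$ for small $\eta>0$. The claim on mixtures holds because regret is affine in the strategy. ∎

The equilibria of an $\varepsilon$-rule lie in $E^\varepsilon$. Each connected component $O$ of $E^\varepsilon$ is open, and its boundary misses $E^\varepsilon$. So $\operatorname{ind}(f,O)$ is defined for every $\varepsilon$-rule $f$.

**Lemma 2.** *The index $\operatorname{ind}(f,O)$ is the same for all $\varepsilon$-rules $f$.*

*Proof.* Given $\varepsilon$-rules $f$ and $f'$, obtain $v_i$ and $v_i'$ from Lemma 1 with $Q=\Pi$. Deform each $f_i$ linearly to $s_i\circ v_i$. Then deform $v_i$ linearly to $v'_i$, within the convex sets $K_i(\pi)$. Finally deform $s_i\circ v'_i$ linearly to $f'_i$. Every intermediate map is an $\varepsilon$-rule, so homotopy invariance applies. ∎

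We call $O$ *essential* if this index is nonzero. The equilibria of a rule form a compact set, so they meet finitely many components. The indices sum to $1$, and hence some component is essential.

### Characterization

We need a form of O'Neill's theorem in which the surviving fixed point may lie on a face of the polytope.

**Lemma 3.** *Let $g$ be a continuous self-map of a convex polytope $P$ of positive dimension. Let $X\subseteq P$ be open and connected, with no fixed point on its boundary, and let $p\in X$. One can change $g$ on a compact subset of $X$ so that $p$ is its only fixed point in $X$. If $\operatorname{ind}(g,X)=0$, one can instead remove all fixed points from $X$.*

*Proof.* Every change below takes place on a compact subset of $X$, so it preserves the index, by a linear homotopy.

First mix $g$ with an interior point of $P$, using a continuous weight that is supported in $X$ and positive at the fixed points in $X$. All fixed points in $X$ now lie in $X^\circ=X\cap\operatorname{int}P$, where the interior is taken in the affine hull. The set $X^\circ$ is connected, since paths in $X$ can be pushed slightly inward.

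On a compact subset of $X^\circ$ we may change the displacement $\xi=g-\mathrm{id}$ in any continuous way. Indeed, multiply the new displacement by a continuous function with values in $(0,1]$ that is small on this subset and equals $1$ outside a compact neighborhood of it. This gives a self-map of $P$ again and does not change the zeros.

By smooth approximation and Sard's theorem, arrange that $\xi$ has finitely many zeros in $X^\circ$. Choose $\delta>0$ so that $\{y\in P:\|y-p\|_2\le\delta\}$ lies in $X$ and is a cone with apex $p$. Take a closed ball $B\subset X^\circ$ whose points are at distance less than $\delta$ from $p$. Since $X^\circ$ is connected, a compactly supported homeomorphism $\varphi$ of $X^\circ$ carries the zeros into the interior of $B$. Replace $\xi$ by $\xi\circ\varphi^{-1}$.

If the index is zero, Hopf's theorem removes the zeros from $B$. To retain $p$ instead, redefine the map on the cone by
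$$p+t(y-p)\ \longmapsto\ p+t(g(y)-p)\qquad(y\in P,\ \|y-p\|_2=\delta,\ 0\le t\le1).$$
The values lie in $P$ by convexity. As $g(y)\ne y$ for these $y$, the only fixed point left in $X$ is $p$. ∎

**Proposition 4.** *A profile $p$ is the only equilibrium of some $\varepsilon$-rule if and only if $E^\varepsilon$ has exactly one essential component and $p$ belongs to it.*

*Proof.* Every essential component contains an equilibrium of every $\varepsilon$-rule, which gives necessity.

For sufficiency, note that the compact set $Z=\{\mu\le\varepsilon/2\}\cup\{p\}$ meets finitely many components $O_1,\dots,O_k$, where $p\in O_1$. Choose connected open sets $X_j\supseteq Z\cap O_j$ with $\overline{X_j}\subseteq O_j$, and let $X$ be their union. Apply Lemma 1 with $\phi(\pi)=\pi_i$ and $Q=\overline X$ to obtain $v_i$, and put $g_i=s_i\circ v_i$.

The map $g$ is an $\varepsilon$-rule whose equilibria lie in $Z$. Hence $\operatorname{ind}(g,X_j)=0$ for $j>1$. Applying Lemma 3 to each $X_j$ gives a self-map $h$ of $\Pi$ that equals $g$ outside a compact set $Q'\subseteq X$ and has $p$ as its only fixed point.

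It remains to restore the margin condition. Let
$$f(\pi)=(1-t(\pi))\,\pi+t(\pi)\,h(\pi),$$
where $t:\Pi\to(0,1]$ is continuous, equals $1$ outside $X$, and is a small constant on $Q'$. Then $f$ has the same fixed points as $h$. Outside $X$ it equals $g$. On $X\setminus Q'$, the strategy $f_i(\pi)$ is a mixture of $\pi_i$ and $s_i(v_i(\pi))$, so Lemma 1 applies. On the compact set $Q'\subseteq E^\varepsilon$, the margins are below $\varepsilon$ by continuity once the constant is small enough. Thus $f$ is an $\varepsilon$-rule. ∎

**Theorem 5.** *The set $S_{\mathbf r}$ is nonempty if and only if every $E^\varepsilon$ has exactly one essential component $O_\varepsilon$. In that case:*

*(a) $S_{\mathbf r}=\bigcap_{\varepsilon>0} \overline{O_\varepsilon}$, and this set is a connected component of $E_{\mathbf r}$.*

*(b) For every neighborhood $V$ of $S_{\mathbf r}$ and all small $\varepsilon$, every $\varepsilon$-rule has an equilibrium in $V$. Every closed set with this property contains $S_{\mathbf r}$.*

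*Proof.* Necessity follows from Proposition 4. Conversely, if the sets $O_\varepsilon$ exist, that proposition gives $S_{\mathbf r}=\bigcap_\varepsilon O_\varepsilon$.

For $\varepsilon'<\varepsilon$, every $\varepsilon'$-rule is an $\varepsilon$-rule, so the proposition also gives $O_{\varepsilon'}\subseteq O_\varepsilon$. The closure of $O_{\varepsilon'}$ is connected and lies in $E^\varepsilon$, so it lies in $O_\varepsilon$ too. Therefore $S_{\mathbf r}$ is a nested intersection of nonempty compact connected sets, and is itself nonempty, compact and connected. It lies in $E_{\mathbf r}$, and the component of $E_{\mathbf r}$ containing it lies in every $O_\varepsilon$. This proves (a).

By compactness, $O_\varepsilon\subseteq V$ for small $\varepsilon$, which gives the first claim of (b). The second follows from Definition 2. ∎

So a nonempty $S_{\mathbf r}$ is also the smallest prediction that no choice of rationale can avoid.

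## Existence Results

The *dependency graph* of a game has an arc $j\to i$, for $j\ne i$, when $u_i$ depends on the action of agent $j$. The following is our main result.

**Theorem 6.** *Suppose that every directed cycle of the dependency graph contains an agent $i$ with $r_i\ge\Delta_i/2$. Then $S_{\mathbf r}\neq\emptyset$. In particular, $S_{\mathbf r}\neq\emptyset$ in every game if all agents but at most one have $r_i\ge\Delta_i/2$.*

The idea is to run two copies of the game side by side. An agent with $r_i\ge\Delta_i/2$ may believe in the midpoint of the two profiles, whichever copy she is in. Her two copies then act alike.

*Proof.* Fix $\varepsilon>0$, and let $O$ and $O'$ be essential components of $E^\varepsilon$. By Theorem 5, it suffices to show that $O=O'$.

Let $I=\{i:r_i\ge\Delta_i/2\}$. For $t\in[0,\frac12]$, define $G^t:\Pi\times\Pi\to\Pi$ by
$$G^t_i(\pi,\pi')=\begin{cases}\ell_i\big((1-t)\pi_{-i}+t\pi'_{-i}\big)&\text{if }i\in I,\\ \ell_i(\pi_{-i})&\text{if }i\notin I.\end{cases}$$
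Consider the self-maps of $\Pi\times\Pi$ given by
$$F^t(\pi,\pi')=\big(G^t(\pi,\pi'),\,G^t(\pi',\pi)\big).$$
Since the metric comes from a norm, for $i\in I$ we have
$$d\big((1-t)\pi_{-i}+t\pi'_{-i},\ \pi_{-i}\big)=t\,d(\pi'_{-i},\pi_{-i})\le\Delta_i/2\le r_i.$$
By (1), every fixed point of $F^t$ therefore lies in $E^\varepsilon\times E^\varepsilon$. In particular, none lies on the boundary of $O\times O'$. As $F^0=\ell\times\ell$, homotopy invariance and multiplicativity give
$$\operatorname{ind}(F^{1/2},O\times O')=\operatorname{ind}(\ell,O)\operatorname{ind}(\ell,O')\ne0.$$
Hence $F^{1/2}$ has a fixed point $(\pi,\pi')\in O\times O'$. For $i\in I$,
$$\pi_i=\ell_i\Big(\frac{\pi_{-i}+\pi'_{-i}}2\Big)=\pi'_i.$$

The agents outside $I$ induce an acyclic graph, so we can take them in topological order. When we reach agent $i$, the profiles $\pi$ and $\pi'$ agree on every other agent who affects $u_i$. Thus $\pi_i=\ell_i(\pi_{-i})=\ell_i(\pi'_{-i})=\pi'_i$. It follows that $\pi=\pi'$, so $O$ and $O'$ intersect and are equal. ∎

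To see that the threshold is sharp, we first locate the selectable profiles.

**Lemma 7.** *Let $A'=\prod_iA'_i$ with $\emptyset\neq A_i'\subseteq A_i$. Suppose that for every $i$, every $\pi$ supported in $A'$ and every $v\in K_i(\pi)$, all maximizers of $v$ lie in $A'_i$. Then every selectable profile is supported in $A'$. In particular, if $a$ is an $SD_{\mathbf r}$-equilibrium, then $S_{\mathbf r}\subseteq\{a\}$.*

*Proof.* Let $V_\delta=\{\pi:\pi_i(A'_i)\ge1-\delta\text{ for all }i\}$. By compactness and continuity, there is $\gamma>0$ such that, for all small $\delta$ and all $\pi\in V_\delta$, each action outside $A'_i$ has regret at least $\gamma$ against each $v\in K_i(\pi)$. Thus $\mu_i(\sigma,\pi)\ge\gamma(1-\sigma(A'_i))$ on $V_\delta$.

Consequently, every $\gamma\delta$-rule maps $V_\delta$ into itself, and has an equilibrium there by Brouwer's theorem. So a selectable profile lies in $V_\delta$ for all small $\delta>0$. ∎

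With two agents, total variation and $r_1=r_2=\frac12$, every $\frac12$-best response set satisfies this hypothesis. This gives the containment in Tercieux's set stated in the introduction.

**Theorem 8.** *Fix the action sets. In each of the following cases there are payoffs for which $S_{\mathbf r}=\emptyset$:*

*(a) $n=2$, the norms are arbitrary, and both agents have $r_i<\Delta_i/2$;*

*(b) the metric is Euclidean, and all agents have $r_i<\Delta_i/2$;*

*(c) the metric is total variation, and at least two agents have $r_i<1/2$.*

*Proof.* By Lemma 7, it suffices to produce two $SD_{\mathbf r}$-equilibria.

In cases (a) and (b), there are pure profiles $a$ and $b$ that differ in every coordinate and satisfy $d(a_{-i},b_{-i})=\Delta_i$ for all $i$. In (a), this is because the diameter of a simplex is attained at two vertices. The compact convex sets $\mathcal B_i(a)$ and $\mathcal B_i(b)$ are disjoint, so some affine function $\psi_i$ is positive on the first and negative on the second. Let $u_i(a_i,\cdot)=\psi_i$ and $u_i(b_i,\cdot)=-\psi_i$, and let all other actions pay $0$. Affine functions commute with expectations, so these formulas extend from pure to mixed profiles. Both $a$ and $b$ are $SD_{\mathbf r}$-equilibria.

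In case (c), let two agents with $r_i<1/2$ play the game from (a), and give every other agent a strictly dominant action. ∎

Under total variation, then, selection is possible in all games *if and only if* at most one agent has $r_i<1/2$.

## Selection and Trembling Hand

Although a selectable profile need not be a Nash equilibrium, the selectable set always contains one.

**Proposition 9.** *If $S_{\mathbf r}$ is nonempty, it contains a $W_{\mathbf r}$-equilibrium, a $WR_{\mathbf r}$-equilibrium and a trembling-hand perfect equilibrium.*

*Proof.* Let $w_i(\sigma,\pi)$ be the worst payoff of $\sigma$ over $\mathcal B_i(\pi)$, or the negative of its worst regret. In both cases $w_i$ is continuous, and concave in $\sigma$. Let $f_i(\pi)$ be the unique maximizer of $w_i(\sigma,\pi)-\eta\|\sigma\|_2^2$. It is continuous in $\pi$ and maximizes $w_i$ up to $\eta$.

If a strategy is locally dominated by some margin, then $w_i$ can be raised by at least that margin. So $f$ is a $2\eta$-rule and has an equilibrium in $O_{2\eta}$. A limit point of these equilibria as $\eta\to0$ lies in $S_{\mathbf r}$, and there each agent maximizes $w_i$ exactly.

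For perfection, take $w_i(\sigma,\pi)=u_i(\sigma,\pi_{-i})$, and allow only strategies that give every action probability at least $\theta$. Then $f$ is a $(c\theta+2\eta)$-rule, where $c$ depends only on the game. Letting $\eta\to0$ gives a Nash equilibrium of the restricted game in $\overline{O_{(c+1)\theta}}$. A limit point as $\theta\to0$ is perfect (Selten 1975) and lies in $S_{\mathbf r}$. ∎

## A Loss of Memory

The rules of Proposition 4 consult the agent's own current strategy. Govindan, Laraki, and Pahl (2023) meet the same issue and resolve it by enlarging the strategy sets. That would change our belief sets, so we keep the game fixed. Instead, we arrange that an agent can infer what she needs about her own strategy from the others' reactions to it.

**Lemma 10.** *Let $Y\subseteq\Pi_{-i}$ be compact. A continuous map $\phi:Y\to\Pi_i$ with margin below $\varepsilon$ on $Y$ extends continuously to $\Pi_{-i}$ with margin below $\varepsilon$ everywhere.*

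*Proof.* Extend $\phi$ to a map into $\Pi_i$ by Tietze's theorem. Its margin is below $\varepsilon$ on a compact neighborhood $Y'$ of $Y$. Take $v$ from Lemma 1 with $Q=\Pi_i\times Y'$. Then $\lambda\phi+(1-\lambda)\,s_i\circ v$ is as required, where $\lambda:\Pi_{-i}\to[0,1]$ is continuous, equals $1$ on $Y$, and vanishes outside $Y'$. ∎

**Theorem 11.** *Let $n=2$, $|A_1|\le|A_2|$ and $r_1\ge\Delta_1/2$. For every $\varepsilon>0$, some memoryless $\varepsilon$-rule has exactly one equilibrium.*

*Proof.* Let $J:\mathbb R^{A_1}\to\mathbb R^{A_2}$ be a coordinate inclusion, and put
$$f_2(x)=s_2\big(u_2(\cdot,x)+\eta Jx\big),\qquad 0<\eta<\varepsilon/2.$$
Its regret against $x$ is at most $\varepsilon/2+\eta<\varepsilon$.

The map $J$ is injective from vectors of sum zero to $\mathbb R^{A_2}$ modulo constants. The same holds for $x\mapsto u_2(\cdot,x)+\eta Jx$ for all but finitely many $\eta$, because some maximal minor is a nonzero polynomial in $\eta$. A logit response determines its argument modulo constants. So we can choose $\eta$ to make $f_2$ injective on $\Pi_1$.

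Lemmas 1 and 2 and Proposition 4 use only that $\Pi$ is a product of simplices and that each $K_i$ is continuous with nonempty compact convex values. Apply them to the single simplex $\Pi_1$ with the correspondence $x\mapsto K_1(f_2(x))$. The proof of Theorem 6, with
$$G^t(x,x')=\ell_1\big((1-t)f_2(x)+tf_2(x')\big),$$
shows that exactly one component is essential. We obtain a continuous $\phi:\Pi_1\to\Pi_1$ that has a unique fixed point and satisfies $\mu_1(\phi(x),f_2(x))<\varepsilon$ for all $x$.

By Lemma 10, extend $\phi\circ f_2^{-1}$ from $f_2(\Pi_1)$ to a map $f_1$ on $\Pi_2$. The equilibria of $(f_1,f_2)$ are exactly the pairs $(x,f_2(x))$ with $\phi(x)=x$. ∎

**Theorem 12.** *Let $n\ge3$, and let every agent have the same number $m\ge3$ of actions. A profile $p$ is selectable if and only if, for every $\varepsilon>0$, some memoryless $\varepsilon$-rule has all its equilibria within Euclidean distance $\varepsilon$ of $p$.*

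*Proof.* Suppose such rules exist. Their equilibria converge to $p$, so $\mu(p)=0$. Given $\varepsilon$, choose $\delta<\varepsilon$ so that the closed $\delta$-ball around $p$ lies in $E^\varepsilon$. The corresponding $\delta$-rule has all its equilibria in the component of $p$, which is therefore the only essential one. By Proposition 4, $p$ is selectable.

Conversely, let $p$ be selectable and let $V$ be the open $\varepsilon$-ball around it. Call an $\varepsilon$-rule *good* if its equilibria lie in $V$. A good rule $f$ exists, and by compactness every self-map uniformly close to a good rule is good. We show how to make one $f_i$ memoryless while keeping the rule good and keeping memoryless every $f_j$ that already is. Doing so for each agent in turn proves the theorem.

*Step 1: perturbing the other agents.* Approximate each $f_j$, $j\ne i$, by a polynomial map into the affine hull of $\Pi_j$ that sends $\Pi$ to totally mixed strategies. Choose it memoryless if $f_j$ is. For a linear map $C$ from $\mathbb R^{A_i}$ to the tangent space of $\Pi_{-i}$, put
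$$\Phi_C(\pi)=f_{-i}(\pi)+C\pi_i-\pi_{-i},$$
$$\Psi_C(\pi,e,t)=\Big(\Phi_C(\pi),\ \frac{\Phi_C(\pi_i+te,\pi_{-i})-\Phi_C(\pi)}{t}\Big).$$
Here $\pi$ ranges over the affine hull of $\Pi$, $e\in\mathbb R^{A_i}$ is a unit vector of sum zero, and $t\in\mathbb R$. The quotient is a polynomial, so it is also defined at $t=0$.

The parameter $C$ enters $\Psi_C$ as $(C\pi_i,Ce)$. The vectors $\pi_i$ and $e$ are linearly independent, so the derivative in $C$ is surjective. By parametric transversality (Hirsch 1976), zero is a regular value of $\Psi_C$ for almost every $C$. Fix a small such $C$, and replace $f_{-i}$ by $f_{-i}+C\pi_i$. The rule stays good, and no $f_j$ acquires a dependence on $\pi_j$.

The domain of $\Psi_C$ has dimension $(n+1)(m-1)$, and its target has dimension $2(n-1)(m-1)$. Since $n\ge3$, its zero set is closed and discrete, hence finite on compact sets. Let
$$M=\{\pi\in\Pi:f_{-i}(\pi)=\pi_{-i}\}.$$
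Two distinct points of $M$ with the same $\pi_{-i}$ give a zero of $\Psi_C$ with $\pi\in\Pi$ and $|t|\le2$. So there are only finitely many such pairs.

*Step 2: resolving these pairs.* Let $\rho\in\Pi_{-i}$ have several points of $M$ above it. The set $R=\{\sigma\in\Pi_i:\mu_i(\sigma,\rho)<\varepsilon\}$ is nonempty and open, and it is path-connected by the deformation in Lemma 2. As $\dim\Pi_i\ge2$, it remains so after deleting a point. Choose $\sigma^*\in R$ with $(\sigma^*,\rho)\notin M$.

For each $\pi\in M$ above $\rho$, take a path $\gamma:[0,1]\to R$ from $\sigma^*$ to $f_i(\pi)$. If $\pi\notin V$, then $f_i(\pi)\ne\pi_i$, and we choose the path to avoid $\pi_i$. Redefine $f_i(y)$ as $\gamma(\|y-\pi\|_2/\delta)$ for $\|y-\pi\|_2\le\delta$. For distances between $\delta$ and $2\delta$, interpolate linearly between the old values $f_i(\pi)$ and $f_i(y)$.

For small $\delta$, these finitely many balls are disjoint and all margins stay below $\varepsilon$. Moreover, each ball either lies in $V$ or contains no $y$ with $f_i(y)=y_i$. The rule therefore remains good, and $M$ is unchanged.

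*Step 3: forgetting.* On $M$, the value of $f_i$ now depends only on $\pi_{-i}$. Since $M$ is compact, this defines a continuous map on the projection of $M$ to $\Pi_{-i}$. Extend it by Lemma 10 and use it in place of $f_i$. All equilibria lie in $M$, where nothing has changed, so the new rule is good. ∎

## Discussion through Examples

In this section the metric is total variation and all agents have the same ignorance factor $r$. The sets $S_r$ are compact and increase with $r$. Define
$$r^*=\inf\{r\ge0:S_r\ne\emptyset\},\qquad S^*=S_{r^*}.$$
Theorem 6 gives $r^*\le1/2$. By uniform continuity of the margins, an $\varepsilon/2$-rule for a radius slightly above $r^*$ is an $\varepsilon$-rule for $r^*$. Hence $S^*=\bigcap_{r>r^*}S_r$, which is nonempty. Every finite game thus has a connected set $S^*$, selected by the least possible ignorance, that contains a perfect equilibrium.

### Coordination Games

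**Proposition 13.** *In a $2\times2$ game with two strict equilibria $a$ and $b$, if $a$ strictly risk-dominates $b$, then $S^*=\{a\}$.*

*Proof.* Agent $i$ strictly prefers $b_i$ exactly when her opponent plays his part of $b$ with probability above some $q_i\in(0,1)$. Strict risk dominance of $a$ means $q_1+q_2>1$. Assume $q_1\ge q_2$. Then $a$ is an $SD_r$-equilibrium for $r<q_2$, and $b$ is one for $r<1-q_1$. Since $1-q_1<q_2$, Lemma 7 gives $S_r=\emptyset$ for $r<1-q_1$.

At $r=1-q_1$, every belief set of agent 1 contains a belief to which $a_1$ is a best response. So $f_1\equiv a_1$ and $f_2=\ell_2$ form an $\varepsilon$-rule with one equilibrium. Proposition 4 and Theorem 5 give $S_r\ne\emptyset$, and Lemma 7 gives $S_r=\{a\}$. ∎

The Stag Hunt of Acar and Meir has $q_1=q_2=1/2$, so it attains the extreme value $r^*=1/2$.

### Young's Game

Consider the symmetric game of Young (1993), with the following payoffs to the row agent.

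| | 1 | 2 | 3 |
|---|---|---|---|
| **1** | 6 | 0 | 0 |
| **2** | 5 | 7 | 5 |
| **3** | 0 | 5 | 8 |

The profile $(2,2)$ is an $SD_r$-equilibrium exactly for $r<2/5$, and $(3,3)$ exactly for $r<3/8$. Action 2 is a best response to each of $(\frac78,\frac18,0)$, $(0,1,0)$ and $(\frac38,0,\frac58)$. Every pure strategy is within $3/8$ of one of these beliefs. By convexity, action 2 is then a best response to some belief in every ball of radius $3/8$.

Thus $r^*=3/8$ and $S^*=\{(2,2)\}$, which is also the equilibrium that Young finds stochastically stable. The game has no $\frac12$-dominant equilibrium, and its minimal $\frac12$-best response set is $\{2,3\}^2$.

### An Avoidance Game

Both examples above used a constant response, but this is not possible in general. Let two agents each choose one of $m$ locations and lose $1$ if they meet. Any strategy $\sigma$ gives some location probability at least $1/m$. When the opponent goes there, $\sigma$ has margin at least $(1-r-1/m)/m$. So for $r<1-1/m$ and small $\varepsilon$, both agents must react to what they observe under every $\varepsilon$-rule.

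## Conclusion and Future Avenues

For metrics induced by norms, ignorance of half the diameter suffices to make equilibrium unique in every finite game, up to an arbitrarily small payoff tolerance. For the Euclidean and total variation metrics, no smaller common radius does. The profiles that can be made unique form a single connected component, which no choice of rule can avoid.

Our rules are constructed from the whole game, and we claim neither that they can be found efficiently nor that their iterates converge. Can the unique equilibrium also be made globally stable at the same threshold? We also leave open whether the tolerance $\varepsilon$ can be set to zero, and whether memoryless rules achieve exact uniqueness for all numbers of agents and actions.

## References

Acar, E., and Meir, R. 2020. Distance-based equilibria in normal-form games. arXiv:2002.03169.

Govindan, S.; Laraki, R.; and Pahl, L. 2020. On sustainable equilibria. arXiv:2005.14094.

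Govindan, S.; Laraki, R.; and Pahl, L. 2023. O'Neill's theorem for games. arXiv:2312.03392.

Harsanyi, J. C., and Selten, R. 1988. *A General Theory of Equilibrium Selection in Games*. MIT Press.

Hirsch, M. W. 1976. *Differential Topology*. Springer.

Lanzetti, N.; Fricker, S.; Bolognani, S.; Dörfler, F.; and Paccagnan, D. 2025. Strategically robust game theory via optimal transport. arXiv:2507.15325.

Lindvall, T. 1992. *Lectures on the Coupling Method*. Wiley.

McLennan, A. 2018. *Advanced Fixed Point Theory for Economics*. Springer.

Meir, R.; Lev, O.; and Rosenschein, J. S. 2014. A local-dominance theory of voting equilibria. In *Proceedings of ACM EC*.

Morris, S.; Rob, R.; and Shin, H. S. 1995. $p$-Dominance and belief potential. *Econometrica* 63:145–157.

O'Neill, B. 1953. Essential sets and fixed points. *American Journal of Mathematics* 75:497–509.

Selten, R. 1975. Reexamination of the perfectness concept for equilibrium points in extensive games. *International Journal of Game Theory* 4:25–55.

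Tercieux, O. 2006. $p$-Best response set. *Journal of Economic Theory* 131:45–70.

Young, H. P. 1993. The evolution of conventions. *Econometrica* 61:57–84.
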